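# How Accurate Must the Route Planner Be? Nearly Tight Bounds for Submodular Maximization with an Approximate Routing-Cost Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for submodular maximization under a routing budget often treat the route planner as a black box that reports the cost of a set of items within a factor $1+\theta$. We determine what such algorithms can achieve, up to polylogarithmic factors. The cost is that of a tour or a Steiner tree through a depot in an undirected network, and the network is seen only through the reported costs, whose errors are adversarial. For $n$ individually feasible items, polynomially many planner calls and any fixed positive over-budget, the best possible loss in value is

$$\tilde\Theta\big(1+\theta^{3/2}n\big).$$

The critical accuracy is therefore $\theta\approx n^{-2/3}$. The lower bound holds on trees, for an explicit cut objective and with unlimited computation. The upper bound is a randomized polynomial-time algorithm for every nonnegative normalized submodular objective, monotone or not. We also show that the $[\Omega(1/k),1+\theta]$-bicriterion guarantee stated by Zhang, Li, Wu and Sun for routing constraints that form $k$-systems is unattainable in this model, even when $k=1$.

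## 1 Introduction

Submodular functions model rewards with diminishing returns, such as coverage, diversity and mutual information. When the chosen items must be visited by a robot or joined by a multicast tree, even the cost of a given choice is NP-hard to compute. A common response is to pass each candidate set to an approximate route planner and work with the number it returns [1, 2, 3].

Zhang, Li, Wu and Sun [1] take this approach for nonmonotone objectives. Their algorithm sees the network only through a $(1+\theta)$-approximate cost oracle. They state that it obtains a $k/(4(k+1)^2)$ fraction of the optimum within $1+\theta$ times the budget, where the feasible sets form a $k$-system. They also propose tuning $\theta$ with an approximation scheme, to trade running time against over-budget.

This paper asks how good any algorithm with that interface can be. It turns out that $\theta$ governs the attainable value as well as the over-budget. We say that an algorithm has *loss* $\alpha$ if its expected value is at least $\mathrm{OPT}/\alpha$. Suppose that the network is undirected and has a depot, each of the $n$ items is feasible on its own, and the output may cost $1+\varepsilon$ times the budget. We prove the following.

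* **Lower bound (Theorem 2).** For $\varepsilon\ge\theta$, every algorithm with $Q$ planner calls has loss
$$\Omega\!\left(\frac{\theta^{3/2}\,n}{\max\{\sqrt\varepsilon,\varepsilon\}\,\log(nQ)}\right).$$
* **Upper bound (Theorem 9).** For $0<\varepsilon\le1$, a randomized algorithm with running time polynomial in $n/\varepsilon$ has loss $\varepsilon^{-5/2}\,\mathrm{polylog}(n/\varepsilon)\,(1+\theta^{3/2}n)$.
* **Small $k$ (Theorem 10).** For fixed $\theta>0$ and $\varepsilon$, polynomially many calls force loss $\Omega(n/\log n)$, even when the routing constraint is a matroid.

Two simpler arguments point to different thresholds. Estimating distances from pairs of items can cost a $\theta$ fraction of the budget at every step of a route, which suggests that $\theta\approx1/n$ is needed. Hiding a set of cheap items, the standard way to fool an erroneous oracle, works down to $\theta\approx n^{-1/2}$. The true threshold lies between them. Our lower bound hides *which items share a location*, a signal that appears only when a query contains two such items. Our algorithm shows that no undirected network hides its structure substantially better.

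The lower bounds concern algorithms that receive only cost values. They do not apply when the network is given explicitly. The polylogarithmic factor in the upper bound is large, and the dependence on $\varepsilon$ is not tight.

Section 2 reviews earlier work. Section 3 defines the problem and proves the lower bound. Section 4 presents and analyzes the algorithm. Section 5 treats two cases with small $k$, and Section 6 concludes.

## 2 Related Work

Table 1 lists the closest results.

| paper (year) | objective function | access to costs | guarantee |
|---|---|---|---|
| [4] (2005) | monotone | explicit network, walks | logarithmic loss, quasi-polynomial time |
| [5] (2020) | monotone | explicit network, trees | loss $O(\log n/\log\log n)$, quasi-polynomial time |
| [6] (2026) | monotone | explicit network, walks | loss $2^{O(\sqrt{\log n\log\log n})}$, polynomial time |
| [7] (2026) | monotone | explicit network, walks | loss $O(\log n)$, polynomial time |
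| [2] (2016) | monotone | approximate oracle | constant loss against a reduced budget |
| [1] (2022) | nonmonotone | approximate oracle | stated loss $O(k)$; see Section 5 |
| this paper | nonmonotone | approximate oracle | loss $\tilde\Theta(1+\theta^{3/2}n)$ at fixed over-budget |

*Table 1: Submodular maximization under routing constraints.*

### 2.1 Routing Constraints

**Explicit Network.** Chekuri and Pál [4] introduced recursive greedy for walks, and Ghuge and Nagarajan [5] extended it to trees. Rohwedder [6] obtained subpolynomial loss in polynomial time, and Belgi and Nutov [7] made it logarithmic. All these algorithms read the edge lengths.

**Cost Oracle.** Zhang and Vorobeychik [2] and Qian et al. [3] allow an approximate cost oracle. They compare with the optimum for a smaller budget, where the reduction depends on the curvature and approximate submodularity of the cost. We compare with the optimum for the full budget. We know of no earlier matching bounds in terms of the oracle's accuracy.

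### 2.2 Erroneous Oracles

**Errors in the Objective.** Hassidim and Singer [8] and Horel and Singer [9] prove lower bounds when the objective is evaluated with adversarial error. For a cardinality constraint, [9] proves hardness when the error is polynomially larger than $n^{-1/2}$. Theorem 1 follows their reference-function method, and Theorem 10 adapts the hidden-set construction of [9] to costs.

**Reconstruction.** Dinur and Nissim [10] recover most of a hidden bit vector from subset sums with error $o(\sqrt n)$. Dwork and Yekhanin [11] do so using Parseval's identity, and Theorem 5 uses the same idea. Learning a partition from exact counts of the parts that a set meets is studied in [12]. Our hard instance uses approximate counts of this kind.

**Other Borrowed Tools.** We use marginal costs with respect to random sets much as Bourgain [13] uses distances to random sets. Our splitting rule is region growing [14], and our optimization step is recursive greedy [4]. The reduction to monotone objectives combines the classical monotone minorant [15] with a random-half argument in the style of [16].

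## 3 Preliminaries and Problem Statement

This section fixes the model and then proves the lower bound.

### 3.1 Submodular Maximization

Let $\Omega$ be a set of $n\ge2$ items. The objective $f:2^\Omega\to\mathbb R_{\ge0}$ satisfies $f(\emptyset)=0$ and
$$f(A)+f(B)\ge f(A\cup B)+f(A\cap B)\qquad(A,B\subseteq\Omega).$$
In particular, $f$ is subadditive. We write $S+v$ for $S\cup\{v\}$ and $f_X(S)$ for $f(X\cup S)-f(X)$.

### 3.2 Routing-based Cost Function

The items are located at vertices of an undirected network with nonnegative edge lengths and a depot. Item $v$ has visiting cost $c_v\ge0$. As in [1],
$$\rho(S)=\sum_{v\in S}c_v+r^*(S).$$
Here $r^*(S)$ is the length either of a shortest closed walk or of a shortest tree containing the depot and the locations of $S$. These are the two examples of [1], and all our results hold for both.

For $u\ne v$ let $d(u,v)=\mathrm{dist}(u,v)+c_u+c_v$, and let $d(v,v)=0$. This is a pseudometric. Besides $\rho(\emptyset)=0$, the algorithm needs only three properties of the cost.

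* **(R1)** $\rho$ is nondecreasing.
* **(R2)** If $u\in S$, then $\rho(S+v)\le\rho(S)+2d(u,v)$.
* **(R3)** Every $S$ has an ordering $v_1,\dots,v_s$ with $\sum_i d(v_i,v_{i+1})\le2\rho(S)$.

For (R2), add a detour from $u$ to $v$. For (R3), list the items along the optimal walk, or along an Euler tour of the doubled optimal tree.

### 3.3 Problem Definition

Given a budget $\mathbf c>0$, let $\mathrm{OPT}=\max\{f(S):\rho(S)\le\mathbf c\}$. As in [1], we assume $\rho(\{v\})\le\mathbf c$ for every item.

An algorithm receives $\Omega$, $\mathbf c$, $\theta\in(0,1]$, a value oracle for $f$, and an oracle for a function $\tilde\rho$ satisfying
$$\rho(S)\le\tilde\rho(S)\le(1+\theta)\rho(S)\qquad(S\subseteq\Omega).\tag{1}$$
We call $\tilde\rho$ the *planner*. It is otherwise arbitrary, and it is the algorithm's only access to the network.

The algorithm is a *$[1/\alpha,1+\varepsilon]$-bicriterion approximation* if, for every instance and planner, its output $S$ always satisfies $\rho(S)\le(1+\varepsilon)\mathbf c$, and $\mathbb E f(S)\ge\mathrm{OPT}/\alpha$.

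### 3.4 Hardness of the Problem

The hard networks are trees. An edge of integer length $D$ joins the depot to a hub, and unit edges join the hub to leaves. For tours, halve all lengths. Items are placed at random on the leaves or on the hub.

Define the *saving* $\Delta(S)$ as $|S|$ minus the number of leaves holding an item of $S$. Then
$$\rho(S)=D+|S|-\Delta(S)\qquad(S\ne\emptyset).$$
Put $\mu(S)=\mathbb E\Delta(S)$ and $t(S)=\theta(D+|S|)/8$. Call $S$ *typical* for a placement if $|\Delta(S)-\mu(S)|\le t(S)$. For a query bound $Q\ge1$, put $b=\ln(2n(Q+1))$.

**Theorem 1.** *Suppose that $\theta D\ge8$, and that every $S$ has $\mu(S)\le|S|/2$ and is atypical with probability at most $2e^{-b}$. Let the objective and budget be independent of the placement. Then each placement can be given a planner so that the output of any algorithm with at most $Q$ planner calls is atypical with probability at most $1/n$.*

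*Proof.* For nonempty $S$ let $\bar\rho(S)=\lceil D+|S|-\mu(S)+t(S)\rceil$, and let $\bar\rho(\emptyset)=0$. This function does not depend on the placement. The planner answers $\bar\rho(S)$ on typical sets and $\rho(S)$ on the others.

A nonempty typical set satisfies
$$\rho(S)\ge D+|S|/2-t(S)\ge\tfrac38(D+|S|).\tag{2}$$
Since $t(S)\ge1$, it follows that $\rho(S)\le\bar\rho(S)\le\rho(S)+3t(S)\le(1+\theta)\rho(S)$. So (1) holds.

Fix the algorithm's random bits and run it against $\bar\rho$, allowing at most $Q$ calls. Its queries and output are at most $Q+1$ sets that do not depend on the placement. All are typical with probability at least $1-2(Q+1)e^{-b}=1-1/n$. In that event the true run is identical to this one. ∎

We use the following case of an inequality of McDiarmid and Reed [17]. Let $Z\ge0$ be a function of independent variables, and let $Z_v$ be its minimum over the $v$-th variable. If $Z-Z_v\le1$ for all $v$ and $\sum_v(Z-Z_v)\le2Z$, then for $t>0$,
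$$\Pr[\,|Z-\mathbb EZ|\ge t\,]\le2\exp\!\Big(-\frac{t^2}{4\,\mathbb EZ+4t}\Big).\tag{3}$$

**Theorem 2.** *Let $\varepsilon\ge\theta$. Every randomized $[1/\alpha,1+\varepsilon]$-bicriterion approximation with at most $Q$ planner calls has*
$$\alpha=\Omega\!\left(\frac{\theta^{3/2}\,n}{\max\{\sqrt\varepsilon,\varepsilon\}\,\log(nQ)}\right).$$
*This holds on trees, both for the cut function $f(S)=|S|(n-|S|)$ and for $f(S)=|S|$.*

*Proof.* Let $\varepsilon_1=\min\{\varepsilon,1\}$ and set
$$D=\lceil64b/\theta\rceil,\qquad m=\lceil\varepsilon_1D\rceil,\qquad x=\frac{\theta}{72\sqrt{mb}},\qquad\mathbf c=D+m.$$
Since $\varepsilon_1D\ge\theta D\ge64$, we have $m\le67\varepsilon_1b/\theta$, and hence $mx\le1/8$.

There are $m$ shared leaves, and one private leaf for each item. Each item independently goes to each shared leaf with probability $x$, and to its private leaf with probability $1-mx$. The set $H$ of items on shared leaves is feasible, as is every singleton.

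*Concentration.* Fix a nonempty $S$ and let $s=|S|$. If $N_i$ items of $S$ lie on shared leaf $i$, then $\Delta(S)=\sum_i\max\{N_i-1,0\}$. Each term is at most $N_i$ and at most $\binom{N_i}2$. Therefore
$$\mu(S)\le\frac s8\qquad\text{and}\qquad\mu(S)\le\frac{ms^2x^2}2=\frac{\theta^2s^2}{2\cdot72^2\,b}.$$

The saving is minimized over one item's location by moving that item to its private leaf. This lowers the saving by one if the item shares a leaf with another item of $S$, and by zero otherwise. These decreases sum to $\sum_{i:N_i\ge2}N_i\le2\Delta(S)$, so (3) applies.

With $t=t(S)$, we have $t\ge\theta s/8$, so $t^2\ge8b\,\mu(S)$. We also have $t\ge\theta D/8\ge8b$. Together these give $t^2\ge b(4\mu(S)+4t)$. The hypotheses of Theorem 1 follow.

*The output.* Let $S$ be nonempty and typical, with cost at most $(1+\varepsilon)\mathbf c$. Then
$$s-\Delta(S)\le m+\varepsilon D+\varepsilon m\le2(1+\varepsilon)m,\qquad\Delta(S)\le\frac s8+t(S)\le\frac s4+\frac m8.$$
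Hence $s\le3(1+\varepsilon)m$. By Theorem 1, the expected size of the output is at most $4(1+\varepsilon)m$.

For the cut function, the output thus has expected value at most $4(1+\varepsilon)mn$, whereas
$$\mathbb E f(H)=n(n-1)\,mx(1-mx)\ge\tfrac7{16}n^2mx.$$
Averaging the algorithm's guarantee over placements gives $\alpha=\Omega(nx/(1+\varepsilon))$. The same holds for $f(S)=|S|$, since $\mathbb E|H|=nmx$. Finally, $x=\Omega\big(\theta^{3/2}/(\sqrt{\varepsilon_1}\,b)\big)$ and $(1+\varepsilon)\sqrt{\varepsilon_1}\le2\max\{\sqrt\varepsilon,\varepsilon\}$. ∎

## 4 A Matching Algorithm

The algorithm keeps an optimistic model of the network, in which all items initially look close together. It optimizes in this model and submits the result to the planner. If the planner rejects the set, the algorithm uses that set to find many items that it wrongly believed to be close, and separates them.

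Planner errors can also separate items that really are close. The main task is to bound how many items this happens to. On a block of $N$ items the number will be about $\theta^2N^2$ at each distance scale. About $1/\theta$ such items can be tolerated, which allows blocks of size $N\approx\theta^{-3/2}$.

### 4.1 Algorithm Description

Let $0<\varepsilon\le1$ and scale costs so that $\mathbf c=1$. Put
$$L=\lceil4\log_2(n/\varepsilon)\rceil+10,\qquad\lambda=\frac{\varepsilon}{64L^7},\qquad K=8\sqrt L\,(\theta/\lambda)^{3/2}.$$
If $K>1$, return the best singleton, whose loss is at most $n\le Kn$. Otherwise let $N=2^{h-1}$ be the largest power of two with $N\le n$ and $NK\le1$. Then
$$64LN^2\theta^3\le\lambda^3,\qquad\theta\le\lambda/8,\qquad h+8\le L,\qquad\lceil n/N\rceil\le3(1+Kn).\tag{4}$$
Level $l$ has radius $r_l=\lambda2^{-l}$ and threshold $\tau_l=16L^3r_l$.

We truncate costs by setting $g=\min\{\rho,2\}$ and $\tilde g=\min\{\tilde\rho,2\}$. The function $g$ satisfies (R1) and (R2), and $0\le\tilde g-g\le2\theta$.

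To handle nonmonotonicity, let $\Omega'$ contain each item independently with probability $1/2$, and define
$$F(S)=\min\{f(T):S\subseteq T\subseteq\Omega'\}\qquad(S\subseteq\Omega').$$

**Theorem 3.** *$F$ is monotone and submodular, $0\le F\le f$, and $F$ can be evaluated in polynomial time. For every fixed $O\subseteq\Omega$, $\mathbb E F(O\cap\Omega')\ge f(O)/4$.*

The proof is in Appendix A.

The model of the network is a *hierarchy* on a set of *live* items. It consists of partitions at levels $0,\dots,h$, each refining the previous one. Their parts are called *cells*, and level $h$ always consists of singletons. In the *trivial* hierarchy, every other level has one cell.

**Algorithm 1.**

1. Draw $\Omega'$ and divide it into at most $\lceil n/N\rceil$ blocks of size at most $N$.
2. For each block $U$, repeat the following *phase* while $U\ne\emptyset$.
   1. Make the items of $U$ live, with the trivial hierarchy.
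   2. Run Stage-1 to obtain a set $S$.
   3. If $\tilde\rho(S)>1+\varepsilon$, run Stage-2, which refines the hierarchy and *defers* some live items. Return to step 2.2.
   4. Otherwise *accept* $S$, replace $U$ by the items deferred in this phase, and end the phase.
3. Output the accepted set with the largest $f$-value, or $\emptyset$ if there is none.

#### 4.1.1 Stage-1: Maximization in the Hierarchy

A set of live items is *admissible* if its items can be given distinct labels in $\{0,1\}^h$ with the following property. For each $l\ge0$, any two items whose labels agree in the first $l$ bits lie in the same level-$l$ cell.

**Theorem 4.** *With $O(N^2)$ evaluations of $F$, one can find an admissible set $S$, together with its labels, such that $F(S)\ge F(T)/(h+1)$ for every admissible $T$.*

Stage-1 is this procedure. It is described and analyzed in Appendix B.

#### 4.1.2 Stage-2: Refinement from a Rejected Set

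Let $S$ be the rejected set. For each $l$-bit prefix occurring among its labels, take the item with the smallest label having that prefix. These items form a set $Z_l$. Thus $Z_0$ is a singleton, $Z_0\subseteq\dots\subseteq Z_h=S$, and $|Z_l|\le2^l$.

Let $A_l$ be the union of the level-$l$ cells that meet $S$. Each of these cells meets $Z_l$, and $A_{l+1}\subseteq A_l$. For $1\le l<h$, let $X_l$ be a random subset of $A_l$ containing each item independently with probability $2^l/N$. These sets are independent of one another. Put $X_h=\emptyset$.

A *trial* has three steps.

1. Choose $j,a\in\{0,\dots,h-1\}$ and $t\in[0,L]$ uniformly and independently. Draw $X_{j+1}$ and keep it fixed.
2. By a fixed rule that does not depend on $a$ or $t$, form a chain
$$Z_j=Y_0\subseteq Y_1\subseteq\dots\subseteq Y_h=Z_{j+1}\cup X_{j+1}$$
in which each step at most doubles the number of items in every level-$j$ cell. This is possible because each cell involved meets $Z_j$ and has at most $N$ items. Put $V=Y_{a+1}\setminus Y_a$.
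3. Let $V_t$ contain each item of $V$ independently with probability $1-e^{-t}$, and let
$$R=Y_a\cup V_t\cup X_1\cup\dots\cup X_j.$$
For every live item $v$, estimate
$$\tilde\phi(v)=\mathbb E[\tilde g(R+v)-\tilde g(R)]$$
by a sample mean $\hat\phi(v)$, drawing $V_t,X_1,\dots,X_j$ afresh for each sample.

The trial is *accurate* if $|\hat\phi(v)-\tilde\phi(v)|\le r_h/2$ for all live $v$. Note that $\hat\phi$ is exactly zero on $Y_a$. The trial is *productive at level $l\le j$* if at least $2^l$ items of $V$ have $\hat\phi(v)>\tau_l$.

Stage-2 repeats trials until one is productive. If $\lceil8NL^4/\varepsilon\rceil$ trials fail, the whole algorithm aborts and outputs $\emptyset$. Otherwise Stage-2 picks one level $l$ at which the trial is productive. It then *splits* every level-$l$ cell $P$ that contains an item of $V$ with $\hat\phi>\tau_l$.

To split $P$, choose an integer $0\le i<4L^3$ such that the sets
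$$P^-=\{v\in P:\hat\phi(v)\le4ir_l\},\qquad P^+=\{v\in P:\hat\phi(v)>4(i+1)r_l\}$$
and the remainder $P^0=P\setminus(P^-\cup P^+)$ satisfy
$$|P^0|\le\frac{\min\{|P^-|,|P^+|\}}{2L^2}.\tag{5}$$
Defer the items of $P^0$, removing them from the hierarchy. Replace $P$, and every cell below it, by its nonempty intersections with $P^-$ and $P^+$.

### 4.2 Theoretical Performance

We first compare the measured marginal costs with the true ones. Once steps 1 and 2 of a trial are fixed, the events $v\in R$ are independent. Let $p_v=\Pr[v\in R]$, and put
$$\phi(v)=\mathbb E[g(R+v)-g(R)],\qquad\delta(v)=\tilde\phi(v)-\phi(v).$$

**Theorem 5.** *In every trial, and for all live $u,v$,*
$$|\phi(u)-\phi(v)|\le2d(u,v),\qquad|\delta(v)|\le2\theta,\qquad\sum_vp_v\,\delta(v)^2\le\theta^2.$$

*Proof.* By (R1) and (R2), $g(R+v)\le g(R+u+v)\le g(R+u)+2d(u,v)$. With the symmetric inequality, this gives the first bound. The error $\eta=\tilde g-g$ takes values in $[0,2\theta]$, which gives the second bound and also $\mathrm{Var}\,\eta(R)\le\theta^2$.

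Items with $p_v\in\{0,1\}$ contribute nothing to the sum. For the others, the variables
$$\chi_v=\frac{\mathbf 1[v\in R]-p_v}{\sqrt{p_v(1-p_v)}}$$
are orthonormal and have mean zero. By independence, $\delta(v)=\mathbb E[\eta(R)\mid v\in R]-\mathbb E\eta(R)$. Hence
$$\mathbb E[\eta(R)\chi_v]=\delta(v)\sqrt{p_v/(1-p_v)}.$$
Bessel's inequality now gives $\sum_vp_v\delta(v)^2\le\mathrm{Var}\,\eta(R)$. ∎

Next we show that a rejected set always leads to progress.

**Theorem 6.** *For any rejected set, with probability at least $\varepsilon/(8NL^3)$ the choices in step 1 yield a trial that is productive whenever it is accurate.*

*Proof.* Let $W=\sum_{v\in V}\tilde\phi(v)$ and $B=h\tau_0+2|V|\tau_j$. Both are determined by step 1.

Suppose that a trial is accurate and unproductive, and sort $V$ by decreasing $\hat\phi$. For each $l\le j$, the items of rank at least $2^l$ have $\hat\phi\le\tau_l$. So for $l<j$ the ranks in $[2^l,2^{l+1})$ contribute at most $\tau_0$ to $\sum_{v\in V}\hat\phi(v)$. The remaining ranks contribute at most $|V|\tau_j$. Adding the sampling error gives $W\le B$. It therefore suffices to bound $\Pr[W>B]$ from below.

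For a fixed set $Y$, let $G_j(Y)=\mathbb E\,\tilde g(Y\cup X_1\cup\dots\cup X_j)$. Fix $j$, $X_{j+1}$ and $a$, and view the items of $V$ as entering $V_t$ at independent exponential times of rate one. Then $\frac{d}{dt}\mathbb E\,\tilde g(R)=W$. By time $L$, all have entered except with probability at most $Ne^{-L}$. Thus
$$\int_0^LW\,dt\ge G_j(Y_{a+1})-G_j(Y_a)-2Ne^{-L}.$$
The average of $G_j(Z_{j+1}\cup X_{j+1})$ over $X_{j+1}$ is $G_{j+1}(Z_{j+1})$. So if we sum over $a$, average over $X_{j+1}$, and sum over $j$, the differences telescope:
$$h^2L\,\mathbb EW\ge G_h(S)-G_0(Z_0)-2h^2Ne^{-L}.$$

Since $S$ was rejected and $g$ is monotone,
$$G_h(S)\ge g(S)\ge\tilde g(S)-2\theta\ge1+\varepsilon-2\theta.$$
Since singletons are feasible, $G_0(Z_0)\le1+\theta$. Also $\theta\le\varepsilon/512$ and $2h^2Ne^{-L}\le2n^32^{-L}\le\varepsilon/512$. Therefore $\mathbb EW\ge\varepsilon/(2L^3)$.

On the other hand, $\mathbb E[\,|V|\mid j\,]\le|Z_{j+1}|+\mathbb E|X_{j+1}|\le2^{j+2}$. Hence
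$$\mathbb EB\le(h+8)\tau_0\le L\tau_0=\varepsilon/(4L^3).$$
Finally, $W\le2N$ and $B\ge0$, so $\mathbb EW\le\mathbb EB+2N\Pr[W>B]$. The claim follows. ∎

**Theorem 7.** *A split satisfying (5) always exists. In one phase, Stage-2 acts at level $l$ at most $NL/2^l$ times, and at most $|U|/2$ items are deferred.*

*Proof.* Suppose that the level-$l$ cell $P$ contains $s_P\ge1$ items of $V$ with $\hat\phi>\tau_l$. Since $P$ is a union of level-$j$ cells, the doubling rule gives $|Y_a\cap P|\ge|V\cap P|\ge s_P$. As $\hat\phi=0$ on $Y_a$, we get $|P^-|,|P^+|\ge s_P$ for every choice of $i$.

For $0\le i\le4L^3$, let $x_i$ count the items of $P$ with $\hat\phi\le4ir_l$, and let $w_i=x_i/(|P|-x_i)$. Then $1/N\le w_i\le N$, and the sets defined by $i$ satisfy
$$\frac{w_{i+1}}{w_i}=\Big(1+\frac{|P^0|}{|P^-|}\Big)\Big(1+\frac{|P^0|}{|P^+|}\Big).$$
If (5) failed for every $i$, we would have $N^2\ge(1+1/(2L^2))^{4L^3}\ge2^{2L}$, which is false.

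Let $\Phi_l$ be the sum of $|P|\log_2|P|$ over the level-$l$ cells. It is nonnegative, starts at no more than $|U|L$, and never increases. Splitting $P$ lowers it by at least $\min\{|P^-|,|P^+|\}$, because each item on the smaller side now lies in a cell of at most half the size.

An action at level $l$ therefore lowers $\Phi_l$ by at least $\sum_Ps_P\ge2^l$. This bounds the number of actions. By (5), the number of deferred items is at most $1/(2L^2)$ times the total decrease of $\sum_{l<h}\Phi_l$, and that decrease is at most $|U|L^2$. ∎

The next theorem is where the exponent $3/2$ enters the upper bound.

**Theorem 8.** *Suppose that all trials in a phase are accurate, and let $\rho(O)\le1$. At the end of the phase, the live items of $O$ form a union of at most $5h/\lambda$ admissible sets.*

*Proof.* Call $v$ *spoiled at level $l$* if at some point in the phase it belongs to a cell being split by an action at level $l$, and $|\delta(v)|>r_l/2$ in the trial used for that action.

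*Few items are spoiled.* Suppose that some item is spoiled at level $l$. By Theorem 5, $r_l/2<2\theta$. With (4), this gives
$$2^l>\frac\lambda{4\theta}\ge2,\tag{6}$$
so $l\ge2$.

Every cell split by an action at level $l$ lies in $A_l$, and $l\le j$. Its items therefore have $p_v\ge2^l/N$. By Theorem 5, one action spoils at most
$$\frac{\theta^2}{(2^l/N)(r_l/2)^2}=\frac{4\theta^2N2^l}{\lambda^2}$$
items. By Theorem 7, followed by (4) and (6), the total number spoiled at level $l$ is at most
$$\frac{4\theta^2N^2L}{\lambda^2}\le\frac{\lambda}{16\theta}<2^{l-2}.\tag{7}$$

Define the *class* of an item as the smallest level at which it is spoiled, or as $h+1$ if it is never spoiled. There are at most $h$ nonempty classes. Class $l$ has at most $2^{l-2}$ items; for $l=h+1$ this holds because $N=2^{h-1}$.

*Close unspoiled items stay together.* Let $i<h$. Suppose that $u,v$ are live at the end, $d(u,v)\le r_i$, and neither is spoiled at any level up to $i$. If their common cell is split by an action at a level $i'\le i$, then
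$$|\hat\phi(u)-\hat\phi(v)|\le2d(u,v)+2\Big(\frac{r_{i'}}2+\frac{r_h}2\Big)\le4r_{i'}.$$
Items on opposite sides of that split differ by more than $4r_{i'}$. So $u$ and $v$ end in the same level-$i$ cell.

*Covering $O$.* Order $O$ as in (R3), and let $y(v)\in[0,2]$ be the cumulative $d$-length up to $v$. Then $d(u,v)\le|y(u)-y(v)|$. Cover $[0,2]$ by at most $5/\lambda$ windows of the form $[y_0,y_0+\lambda/2)$. It suffices to show that the live items of $O$ in one window and one class $l$ form an admissible set.

List them in order as $v_0,\dots,v_{s-1}$, where $s\le2^{l-2}$. Label $v_a$ with the first $h$ binary digits of
$$\xi_a=\frac{y(v_a)-y_0}{\lambda}+\frac a{2^{l-1}}\in[0,1).$$
Both terms are nondecreasing in $a$. Hence, for $a\ne a'$,
$$|\xi_a-\xi_{a'}|\ge\max\big\{2^{-(l-1)},\ d(v_a,v_{a'})/\lambda\big\}.$$
If the two labels agree in their first $i$ bits, then $|\xi_a-\xi_{a'}|<2^{-i}$. This gives $i<l-1\le h$ and $d(v_a,v_{a'})<r_i$. In particular, the labels are distinct. Neither item is spoiled at a level up to $i$, so they share a level-$i$ cell. ∎

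**Theorem 9.** *For $0<\varepsilon\le1$, there is a randomized $[1/\alpha,1+\varepsilon]$-bicriterion approximation, with time and oracle calls polynomial in $n/\varepsilon$, for which*
$$\alpha=O\!\left(\frac{L^{10}}{\varepsilon}\Big(1+L^{11}(\theta/\varepsilon)^{3/2}\,n\Big)\right),\qquad L=O(\log(n/\varepsilon)).$$

*Proof.* We have $K=O(L^{11}(\theta/\varepsilon)^{3/2})$, so the best singleton suffices when $K>1$. Otherwise run Algorithm 1. Its output is empty or accepted, so it always costs at most $1+\varepsilon$. Section 4.3 bounds the running time. It also shows that, for every $\Omega'$, with probability at least $1/2$ all trials are accurate and the algorithm does not abort. Assume this event.

Let $O$ be optimal, and let $M$ be the largest $F$-value of an accepted set. By Theorem 7, each block has at most $h$ phases, and each item of $\Omega'$ is live at the end of exactly one phase. The set accepted in a phase was computed in that phase's final hierarchy. Theorems 4 and 8 and subadditivity therefore give
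$$F(O\cap\Omega')\le\lceil n/N\rceil\cdot h\cdot\frac{5h}\lambda\cdot(h+1)\,M.$$
The output has $f$-value at least $M$. Taking expectations and using Theorem 3 and (4), we obtain $\alpha=O((1+Kn)L^3/\lambda)$, as claimed. ∎

**Corollary 1.** *Fix $\varepsilon>0$. In the model of Section 3.3, the best loss attainable with polynomially many planner calls and cost at most $(1+\varepsilon)\mathbf c$ is $1+\theta^{3/2}n$, up to factors polylogarithmic in $n$, for all $\theta\in(0,1]$.*

*Proof.* Apply Theorem 9 with over-budget $\min\{\varepsilon,1\}$ and Theorem 2 with over-budget $\max\{\varepsilon,1\}$. On instances where every set is feasible, the loss is at least one. ∎

### 4.3 Asymptotic Time Complexity

We count arithmetic operations, random draws and oracle calls as single steps.

**Number of stages.** There are at most $2n/N$ blocks and $L$ phases per block. By Theorem 7, each phase has at most $2NL$ executions of Stage-2. There are thus at most $4nL^2$ executions in all. Stage-1 runs at most once more per phase.

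**Time cost in Stage-1.** Each execution makes $O(N^2)$ evaluations of $F$, and each evaluation is one submodular minimization.

**Time cost in Stage-2.** Each execution makes at most $\lceil8NL^4/\varepsilon\rceil$ trials. The probability that none of that many trials has the choices described in Theorem 6 is at most $e^{-L}$. The sum over all executions is at most $4nL^2e^{-L}\le1/4$.

There are $2^{O(L)}$ estimates in the whole run, and each sample lies in $[-2,2]$. By Hoeffding's inequality, $O(L/r_h^2)=O(LN^2/\lambda^2)$ samples per trial make all trials accurate with probability at least $3/4$. This gives the success probability and the polynomial running time used in Theorem 9.

### 4.4 Remark about the Over-budget

In [1] the over-budget equals the planner's error. Setting $\varepsilon=\theta$ in Theorem 2 shows that this choice forces loss $\Omega(\theta n/\log n)$ with polynomially many calls. At $\theta=n^{-2/3}$, it forces loss $\Omega(n^{1/3}/\log n)$, while any fixed over-budget permits polylogarithmic loss. Some polynomial dependence on $1/\varepsilon$ in Theorem 9 is therefore necessary.

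## 5 Two Cases with Small $k$

In [1], the feasible sets form a $k$-system if the sizes of any two maximal feasible subsets of $\Omega$ are within a factor $k$. The usual definition requires this within every subset of $\Omega$. A matroid has $k=1$ under both definitions.

### 5.1 Case 1: A Matroid Constraint

**Theorem 10.** *For $\varepsilon\ge0$, every randomized $[1/\alpha,1+\varepsilon]$-bicriterion approximation with at most $Q$ planner calls has*
$$\alpha=\Omega\!\left(\frac{\theta^2n}{(1+\varepsilon)\log(nQ)}\right),$$
*even if the feasible sets form a partition matroid and $f(S)=|S|(n-|S|)$.*

*Proof.* Use the tree of Section 3.4 with $D=\lceil8b/\theta^2\rceil$ and $\mathbf c=2D$. Place each item independently on the hub with probability $1/2$, and otherwise on its private leaf. Let $H$ be the set of items on the hub. A set $S$ is feasible exactly when $|S\setminus H|\le D$, which defines a partition matroid.

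Here $\Delta(S)=|S\cap H|$ and $\mu(S)=|S|/2$. Since $(D+|S|)^2\ge4D|S|$, Hoeffding's inequality shows that a nonempty $S$ is atypical with probability at most
$$2e^{-2t(S)^2/|S|}\le2e^{-\theta^2D/8}\le2e^{-b}.$$
So Theorem 1 applies. By (2), a typical output has at most $6(1+\varepsilon)D$ items. The expected value of the output is thus at most $7(1+\varepsilon)Dn$, while $\mathbb Ef(H)=n(n-1)/4$. ∎

Read with $k$ as the parameter of the true constraint $\rho\le\mathbf c$, as in its proof, Theorem 4 of [1] asserts a $[1/16,1+\theta]$ guarantee on these instances. Theorem 10 contradicts this for every fixed $\theta>0$ and large $n$. No other algorithm with the same interface and polynomially many calls can restore the guarantee.

### 5.2 Case 2: Maximal Feasible Sets of Similar Size

**Corollary 2.** *For $n\ge4$, Theorem 2 and Corollary 1 remain true on instances with $k\le2$ in the sense of [1].*

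*Proof.* Build the instance of Theorem 2 on $\lfloor n/2\rfloor$ items. Put the other items at the depot, and let the objective and the planner ignore them. Every maximal feasible set contains all the added items, so its size lies between $n/2$ and $n$. ∎

Zero visiting costs are not essential to any of these examples. Give every item visiting cost $1/(2n)$, add $|S|/(2n)$ to the planner's answers, and raise the budget by $1/2$. The feasible sets are unchanged, (1) still holds, and the bounds change only by constant factors.

## 6 Conclusion

When an undirected network with a depot is seen only through $(1+\theta)$-approximate routing costs, polynomially many calls and a fixed over-budget give optimal loss $\tilde\Theta(1+\theta^{3/2}n)$. With constant accuracy, no algorithm improves on the worst-case guarantee of the best single item by more than a logarithmic factor. With accuracy $n^{-2/3}$, polylogarithmic loss is attainable in polynomial time. The exact logarithmic factors and the optimal dependence on a vanishing over-budget remain open.

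## Appendix A: The Monotone Surrogate

*Proof of Theorem 3.* Monotonicity and $0\le F\le f$ are immediate. If $T_A$ and $T_B$ attain $F(A)$ and $F(B)$, then
$$F(A)+F(B)\ge f(T_A\cup T_B)+f(T_A\cap T_B)\ge F(A\cup B)+F(A\cap B).$$
Evaluating $F$ amounts to minimizing a submodular function given by a value oracle, which takes strongly polynomial time [18].

For $C\subseteq\Omega\setminus O$ and $A\subseteq O$, let $\psi_C(A)=\min_{J\subseteq C}f(A\cup J)$. By the same argument, $\psi_C$ is nonnegative and submodular. We have $F(O\cap\Omega')=\psi_C(A)$ for the independent, uniformly random sets $A=O\cap\Omega'$ and $C=\Omega'\setminus O$.

The sets $A$ and $O\setminus A$ have the same distribution, and $\psi_C(A)+\psi_C(O\setminus A)\ge\psi_C(O)$. Hence $\mathbb E_A\psi_C(A)\ge\psi_C(O)/2$.

Likewise, $C$ and $\bar C=(\Omega\setminus O)\setminus C$ have the same distribution. For $J\subseteq C$ and $J'\subseteq\bar C$, submodularity and nonnegativity give $f(O\cup J)+f(O\cup J')\ge f(O)$. Thus $\psi_C(O)+\psi_{\bar C}(O)\ge f(O)$, and $\mathbb E_C\psi_C(O)\ge f(O)/2$. Combining the two bounds proves the theorem. ∎

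## Appendix B: The Recursive Greedy Procedure

*Proof of Theorem 4.* The analysis is that of Chekuri and Pál [4]. For a level-$l$ cell $P$ and a set $X$, define $\mathsf{Greedy}(P,l,X)$ as follows. If $l=h$, return $P$. Otherwise:

1. Call $\mathsf{Greedy}(P',l+1,X)$ for each level-$(l+1)$ cell $P'\subseteq P$. Let $S_0$ be a result maximizing $F_X$.
2. Call $\mathsf{Greedy}(P',l+1,X\cup S_0)$ for each such $P'$. Let $S_1$ be a result maximizing $F_{X\cup S_0}$.
3. Return $S=S_0\cup S_1$. Prepend $0$ to the labels in $S_0$, and $1$ to those in $S_1\setminus S_0$.

The result is admissible in the hierarchy below $P$, with labels of $h-l$ bits. We show by induction on $h-l$ that $(h-l+1)F_X(S)\ge F_X(T)$ for every $T$ admissible in that hierarchy. For $l=h$ this is monotonicity.

For $l<h$, divide $T$ into $T_0$ and $T_1$ by the first bit. Each part is admissible below some child of $P$. The induction hypothesis and monotonicity give
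$$(h-l)F_X(S_0)\ge F_X(T_0),\qquad(h-l)F_{X\cup S_0}(S_1)\ge F_{X\cup S_0}(T_1)\ge F_X(T_1)-F_X(S_0).$$
Adding these and using subadditivity gives $(h-l)F_X(S)\ge F_X(T)-F_X(S)$, as required.

Run $\mathsf{Greedy}(P,0,\emptyset)$ for every level-$0$ cell and keep the best result. Each level-$l$ cell is called $2^l$ times, so the number of evaluations is $O(N2^h)=O(N^2)$. ∎
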